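\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,cite,microtype}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Standing Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\T}{\top}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\rk}{\operatorname{rank}_+}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Approximating Monotone Polynomial Games of Fixed Dimension and Degree by Quadratic Programs of Polylogarithmic Size}
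\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variational equilibria of a monotone linear-quadratic game with shared affine constraints are the solutions of one convex quadratic program (QP). We extend this reformulation, up to an error $\eps$, to every game on a cube whose pseudogradient is a polynomial map that is monotone on the whole space. For fixed dimension and degree and bounded coefficients, the QP needs only $\operatorname{polylog}(1/\eps)$ additional constraints, and the same ones serve all linear cost terms and all shared affine constraints. Neither strong monotonicity nor a sum-of-squares certificate is required. Sizes add over sums of such maps, so in game-theoretic model predictive control with monotone polynomial stage costs the QP is nearly linear in the horizon. These bounds concern the size of the QP, not the time needed to construct it. The result fails for Lipschitz semialgebraic pseudogradients: for an explicit monotone game in twelve variables, every reformulation of this form needs $\eps^{-1/8}/\operatorname{polylog}(1/\eps)$ inequalities. The same argument shows that approximating the $3\times3$ positive semidefinite matrices of unit trace by a projected polyhedron takes $\Omega(\eps^{-1/4})$ inequalities.
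\end{abstract}

\section{Introduction}

A controller that coordinates several self-interested agents has to solve a generalized Nash equilibrium problem (GNEP) many times, with data that change from one instance to the next. It is therefore useful to turn the game, once and for all, into a convex program in which the changing data appear only as linear terms and right-hand sides. Bemporad and Tatarenko~\cite{BT26} did so for linear-quadratic games with shared affine constraints. Their convex quadratic program (QP) minimizes the complementarity gap, as in the classical treatment of monotone linear complementarity problems~\cite{CPS92}. It needs no potential function and no strong monotonicity. The broader question behind their work is which non-potential monotone games can be handed to a convex optimization solver in this way.

For nonlinear games, the closest result is due to Juditsky and Nemirovski~\cite{JN22}. They reduce a monotone variational inequality to a conic program, provided that the operator comes with a conic representation, a structured relative of the convex representations of Fitzpatrick~\cite{Fit88}. Second-order cones can in turn be replaced by projected polyhedra of size logarithmic in $1/\eps$, by the theorem of Ben-Tal and Nemirovski~\cite{BN01}. However, monotonicity alone is not known to provide such a representation, even for the gradient of a convex polynomial. The available constructions use sum-of-squares certificates~\cite{HN10}, which need not exist~\cite{AP12}, or require planar sets or strictly positive curvature~\cite{Sch21,Sch25}. General-purpose linear programming approximations of polynomial problems avoid these assumptions, but their size is a power of $1/\eps$~\cite{BM18}.

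Our main result is that, for polynomials, mere monotonicity on the whole space suffices. In fixed dimension and degree, every such game on a cube is solved to accuracy $\eps$ by one convex QP with $\operatorname{polylog}(1/\eps)$ additional constraints (Theorem~\ref{thm:main}). No condition number enters the bound. More generally, the pseudogradient may be a monotone affine map of any dimension plus $R$ monotone polynomial terms of bounded dimension and degree. The size is then nearly linear in $R$, which covers game-theoretic model predictive control (MPC) with long horizons. The proof also gives a polylogarithmic analogue of the theorem of~\cite{BN01} for all convex polynomials of fixed dimension and degree (Corollary~\ref{cor:convex}).

One might expect the same for any simple monotone map that can be evaluated efficiently. We show that this is false for a fixed Lipschitz semialgebraic game (Theorem~\ref{thm:lower}). The obstruction is the $3\times3$ positive semidefinite cone. It is known that this cone has no exact second-order cone representation~\cite{Faw19}, and that polyhedral approximations of semidefinite sets can be exponentially large when the dimension grows~\cite{BFPS15,Faw21}. Neither fact excludes polylogarithmic approximations in fixed dimension. Corollary~\ref{cor:psd} does. To our knowledge, both the upper and the lower bounds are new.

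The proofs use several known ideas. We pass between polyhedra and nonnegative factorizations as Yannakakis did~\cite{Yan91}. Our multiscale geometry is a non-potential counterpart of the one developed for convex functions of finite type in~\cite{BNW88}. Reusing one local factorization in distant cells, and then correcting the error, is an idea from~\cite{KSZ22}. We make the correction at every scale by Karchmer--Wigderson protocols~\cite{KW90}, whose connection with nonnegative rank was observed by Hrube\v{s}~\cite{Hru12}. The lower bound uses a discrepancy estimate for points and lines akin to that of~\cite{HHL22}.

\subsection{Notation}
We write $F_s=\frac12(F+F^\T)$ and $\BB=[-1,1]^k$. Logarithms are in base two. For vectors $\|\cdot\|$ is the Euclidean norm, and for matrices the Frobenius norm. For a polynomial $\pi$, $\|\pi\|$ is the sum of the absolute values of its coefficients. The letters $C,c$ denote positive constants that may change from line to line. They depend only on the dimension $k$ and the degree $d$ introduced below and, in Theorem~\ref{thm:factor} and Section~\ref{sec:factor}, on the parameter $\gamma$. The same holds for the constants in $\mathcal O(\cdot)$.

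\section{Problem Formulation and Preliminaries}

There are $N$ players with joint strategy $x=(x_1,\ldots,x_N)\in\rr^n$. Player $i$ minimizes $J_i(x)+f_i^\T x_i$ over $x_i$, subject to the shared constraint
\[
x\in\XX=\{x\in\rr^n: Ax\le b,\ Ex=e\}.
\]
Let $\phi=(\nabla_{x_1}J_1,\ldots,\nabla_{x_N}J_N)$, so that the pseudogradient is $\phi+f$. We regard $\phi$ as fixed and $(f,A,b,E,e)$ as the data of an instance. The following assumption is in force except in Section~\ref{sec:lower}.

\begin{assumption}\label{ass}
The map $\phi$ has the form
\[
\phi(x)=Fx+\sum_{r=1}^R B_r^\T\phi_r(B_rx),
\]
where $F_s\succeq0$ and $B_r\in\rr^{k\times n}$. Each $\phi_r:\rr^k\to\rr^k$ is a polynomial map of degree at most $d$, $d\ge1$, that is monotone on $\rr^k$ and has coefficients of absolute value at most $\Lambda$, $\Lambda\ge1$. The set $\XX$ is a nonempty polytope contained in $\DD=\{x: B_rx\in\BB,\ r=1,\ldots,R\}$.
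\end{assumption}

The choice $R=1$, $k=n$, $B_1=I$, $F=0$ gives an arbitrary globally monotone polynomial game on the cube. For $x\in\XX$, define
\[
\Gap(x)=\max_{z\in\XX}\ (\phi(x)+f)^\T(x-z).
\]
A \emph{variational generalized Nash equilibrium} (v-GNE) is a point with zero gap. One exists because $\XX$ is compact~\cite{FP03}. Monotonicity makes each cost convex in the player's own variable. Hence, if $\Gap(x)\le\eps$, no player gains more than $\eps$ by a feasible unilateral deviation.

We look for a polyhedron $\PP$ and a convex quadratic function $q$, both independent of the instance, such that the game is solved by
\begin{equation}\label{eq:QP}
\begin{aligned}
\min_{x,y,\xi,\lambda,\nu}\quad & q(x,y,\xi)+f^\T x+b^\T\lambda+e^\T\nu\\
\textrm{s.t.}\quad & (x,y,\xi)\in\PP,\qquad y+f+A^\T\lambda+E^\T\nu=0,\\
& Ax\le b,\qquad Ex=e,\qquad \lambda\ge0.
\end{aligned}
\end{equation}

\begin{definition}\label{def:model}
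The pair $(\PP,q)$ is an \emph{$\eps$-accurate QP model} of $\phi$ on $\DD$ if, for every $f$ and every nonempty polytope $\XX\subseteq\DD$, problem~\eqref{eq:QP} has a feasible point of nonpositive cost, and every such point satisfies $\Gap(x)\le\eps$. The \emph{size} of the model is the number of inequalities describing $\PP$.
\end{definition}

For $\phi(x)=Fx$, the reformulation of~\cite{BT26} is the model $\PP=\{y=Fx\}$, $q=x^\T F_sx$, which has $\eps=0$ and size zero.

\subsection{Nonnegative Rank and Protocols}\label{sec:prelim}
A \emph{kernel} is a real function $K(x,x')$ on a product of two sets. Its nonnegative rank $\rk K$ is the least $m$ such that $K(x,x')=\sum_{i=1}^m\alpha_i(x)\beta_i(x')$ with $\alpha_i,\beta_i\ge0$. It is subadditive and does not increase under restriction to a \emph{rectangle}, that is, a product of two subsets. We use four facts.

\begin{itemize}
\item[(P1)] Suppose that two parties, Alice holding $x$ and Bob holding $x'$, exchange at most $t$ bits by a deterministic protocol. The transcripts partition the domain into at most $2^t$ rectangles. If $\rk K\le m$ on each of them, then $\rk K\le2^tm$.

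\item[(P2)] Call a polynomial $\pi$ on $\rr^k$ \emph{dominant} if $\pi(0)\ge\|\pi-\pi(0)\|$. It is then a nonnegative combination of $1$ and the functions $1\pm u^a$, where $u^a$ ranges over the monomials. Thus, if $u(x)\in\BB$ and each $\pi_{x'}$ is dominant of degree $\mathcal O(1)$, the kernel $\pi_{x'}(u(x))$ has nonnegative rank $\mathcal O(1)$.

\item[(P3)] Let Alice and Bob hold strings of $L$ bits at Hamming distance $\Delta$. Both $\Delta$ and $L-\Delta$ have nonnegative rank at most $2L$. Suppose that, on some rectangle, a Boolean circuit of fan-in two and depth $t$ outputs one value on all of Alice's strings and the other value on all of Bob's. Then $\mathcal O(t)$ bits of communication identify a position where the strings differ~\cite{KW90}. Omitting this position from the sum defining $\Delta$ gives $\rk(\Delta-1)\le2^{\mathcal O(t)}\,2L$ on that rectangle; cf.~\cite{Hru12}.

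\item[(P4)] Comparison and multiplication of two $L$-bit integers, addition of $L$ such integers, and arbitrary functions of $\mathcal O(\log L)$ bits have circuits of fan-in two and depth $\mathcal O(\log L)$~\cite{Weg87}.
\end{itemize}

\section{Quadratic Programming Reformulation}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Standing Assumption~\ref{ass} hold with $R\ge1$, and let $0<\eps\le1$. Then $\phi$ has an $\eps$-accurate QP model on $\DD$ of size at most
\[
R\,\bigl(\log(4R\Lambda/\eps)\bigr)^{C},
\]
where $C$ depends only on $k$ and $d$. The same bound holds for the dimension of $\xi$. For every instance, problem~\eqref{eq:QP} attains its minimum, and every minimizer satisfies $\Gap(x)\le\eps$.
\end{theorem}

The theorem follows from a factorization of the inequality that defines monotonicity. The \emph{monotonicity kernel} of a map $\varphi$ is
\[
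S(x,x')=(\varphi(x)-\varphi(x'))^\T(x-x').
\]

\begin{theorem}\label{thm:factor}
Let $\varphi:\rr^k\to\rr^k$ be a monotone polynomial map of degree at most $d$, with coefficients bounded by $\Lambda\ge1$ and monotonicity kernel $S$. Let $0<\gamma\le1$, and let $K$ be a polynomial of degree at most $d+1$ with $\gamma S\le K\le S$ on $\rr^k\times\rr^k$. Then, for $0<\eta\le1$,
\[
\rk(K+\eta)\le\bigl(\log(4\Lambda/\eta)\bigr)^{C}\qquad\text{on }\BB\times\BB,
\]
where $C$ depends only on $k$, $d$ and $\gamma$.
\end{theorem}

Theorem~\ref{thm:factor} is proved in Section~\ref{sec:factor}. For games we only need $K=S$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S_r$ be the kernel of $\phi_r$. On $\BB$, the map $\phi_r$ is Lipschitz with constant $\mathcal O(\Lambda)$. So there is a constant $C_2\ge1$ with
\begin{equation}\label{eq:lip}
S_r(w,w+\theta(w'-w))\le C_2\Lambda\theta^2,\qquad w,w'\in\BB,\quad 0\le\theta\le1.
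\end{equation}
Set $\theta=\eps/(2C_2R\Lambda)$ and $\eta=\eps\theta/(2R)$. Theorem~\ref{thm:factor} gives
\[
S_r(w,w')+\eta=\alpha_r(w)^\T\beta_r(w'),\qquad \alpha_r,\beta_r:\BB\to\rr^m_+,
\]
with $m\le(\log(4R\Lambda/\eps))^C$. Let $\QQ_r$ be the set of $(w,y_r,t_r,\xi_r)$ such that $\xi_r\ge0$ and
\begin{equation}\label{eq:Qr}
t_r-y_r^\T w'-\phi_r(w')^\T(w-w')+\eta=\xi_r^\T\beta_r(w')\qquad\forall w'\in\BB.
\end{equation}
These equations are linear in $m+2k+1$ unknowns, so at most that many of them are needed. Hence $\QQ_r$ is a polyhedron with $m$ inequalities. It contains $(w,\phi_r(w),w^\T\phi_r(w),\alpha_r(w))$ for every $w\in\BB$.

Let $\xi$ collect all the $(y_r,t_r,\xi_r)$, and define $\PP$ and $q$ by
\[
y=Fx+\sum_rB_r^\T y_r,\qquad (B_rx,y_r,t_r,\xi_r)\in\QQ_r,\qquad q=x^\T F_sx+\sum_rt_r .
\]
Take a v-GNE $x$ with its multipliers $(\lambda,\nu)$. The points of $\QQ_r$ just listed give $y=\phi(x)$ and $q=x^\T y$. This is feasible for~\eqref{eq:QP}, with cost $\lambda^\T(b-Ax)=0$.

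Conversely, consider a feasible point of cost $v$, and let $x'\in\XX$. The right-hand side of~\eqref{eq:Qr} is nonnegative at $w'=B_rx'$. Summing over $r$, we obtain
\begin{align}
&(Fx+f)^\T(x-x')+\sum_r\phi_r(B_rx')^\T B_r(x-x')\notag\\
&\qquad\le q+f^\T x-(y+f)^\T x'+R\eta\notag\\
&\qquad=q+f^\T x+\lambda^\T Ax'+\nu^\T e+R\eta\ \le\ v+R\eta.\label{eq:minty}
\end{align}
Taking $x'=x$ shows $v\ge-R\eta$. The QP is therefore bounded below, and it attains its minimum by the Frank--Wolfe theorem.

Now take $x'=x+\theta(z-x)$ with $z\in\XX$. Replacing $\phi_r(B_rx')$ by $\phi_r(B_rx)$ in~\eqref{eq:minty} adds $S_r(B_rx,B_rx')$ to the left-hand side. By~\eqref{eq:lip},
\[
\theta(\phi(x)+f)^\T(x-z)\le v+R\eta+C_2R\Lambda\theta^2=v+\theta\eps .
\]
Hence $\Gap(x)\le\eps+v/\theta$, which is at most $\eps$ when $v\le0$.
\end{proof}

\begin{remark}
If $F_s=0$, problem~\eqref{eq:QP} is a linear program. The last inequality of the proof also certifies inexact solutions: a feasible point of cost at most $\eps\theta$ has gap at most $2\eps$. We make no claim about the time needed to compute $\PP$, and we have not optimized the exponent $C$.
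\end{remark}

\section{Factorization of the Monotonicity Kernel}\label{sec:factor}

Throughout this section, $\varphi$, $S$ and $K$ are as in Theorem~\ref{thm:factor}. We first show that the sublevel sets of $S$ are comparable to parallelepipeds, however degenerate $\varphi$ is. We then discretize these parallelepipeds and write $K$ as a telescoping sum over their scales.

\subsection{Rigidity of Monotone Polynomial Maps}

\begin{lemma}\label{lem:rigid}
Let $x\in\rr^k$, and let $V$ have columns $v_1,\ldots,v_p\in\rr^k$, with $p\le k+1$. Then the polynomial $(u,u')\mapsto S(x+Vu,x+Vu')$ has norm at most $C\sum_{i}S(x,x+v_i)$.
\end{lemma}

\begin{proof}
This polynomial is the kernel of the monotone map $u\mapsto V^\T\varphi(x+Vu)$ on $\rr^p$. So we may work on $\rr^p$ with $x=0$ and $v_i=e_i$, the unit vectors. The kernels of monotone polynomial maps of degree at most $d$ form a closed cone in a finite-dimensional space. By compactness, it suffices to show that $S(0,e_i)=0$ for all $i$ implies $S\equiv0$.

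Assume without loss of generality that $\varphi(0)=0$, and let $G$ be the Jacobian of $\varphi$ at $0$. The polynomial $t\mapsto\varphi_i(te_i)$ is nondecreasing and vanishes at $0$ and $1$, so it is zero. Hence $G_{ii}=0$ and $S(te_i,0)=0$ for all $t\in\rr$. The nonnegative function $S(te_i,\cdot)$ therefore has zero gradient at $0$, which means $\varphi(te_i)=-tG^\T e_i$. Consequently, for all $u$ and $t$,
\[
0\le S(u,te_i)=\varphi(u)^\T u+t\bigl((Gu)_i-\varphi_i(u)\bigr).
\]
This forces $\varphi(u)=Gu$. The matrix $G_s$ is positive semidefinite with zero diagonal, so $G_s=0$ and $S\equiv0$.
\end{proof}

The cases $p=2$ and $p=1$, together with monotonicity along a line, give
\begin{gather}
S(x',x'')\le C\bigl(S(x,x')+S(x,x'')\bigr),\label{eq:tri}\\
t\,S(x,x+v)\le S(x,x+tv)\le Ct^{d+1}S(x,x+v),\qquad t\ge1.\label{eq:growth}
\end{gather}

\subsection{Adapted Charts}

A \emph{chart} is an affine map $\sigma(u)=o+Vu$ on $\rr^k$ with
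\[
V=\diag(2^{a_1},\ldots,2^{a_k})\,Z,\qquad o\in V\zz^k,
\]
where $a\in\zz^k$ and $Z$ is an upper triangular integer matrix with unit diagonal. Equivalently, $V$ is upper triangular, each $V_{ii}$ is a power of two, and the $i$-th row of $[V\ o]$ consists of integer multiples of $V_{ii}$. Let $v_i$ be the columns of $V$. The chart is \emph{$\tau$-adapted} if
\begin{equation}\label{eq:adapted}
S(o,o+v_i)\le\tau\quad\forall i,\qquad\quad S(o,o+Vu)\ge c_0\tau\quad\text{whenever }\|u\|_\infty=1 .
\end{equation}
The rational constant $c_0>0$ is fixed by the next lemma.

\begin{lemma}\label{lem:exist}
One can choose $c_0$, depending only on $k$ and $d$, so that the following holds. If $\varphi$ is strongly monotone, then for all $x\in\rr^k$ and $\tau>0$ there is a $\tau$-adapted chart $\sigma$ with $x\in\sigma([0,1]^k)$.
\end{lemma}

\begin{proof}
The set $\Omega=\{v:S(x,x+v)\le\tau\}$ is a compact neighborhood of $0$. Choose a $k\times k$ matrix $W$ with columns in $\Omega$ and maximal $|\det W|$. By Cramer's rule, $\Omega\subseteq W\BB$.

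Let $\vartheta>0$ be a small constant. Factor $\vartheta W$ into an upper triangular matrix with positive diagonal times an orthogonal matrix $O$. After extracting powers of two from the rows, this reads
\[
\vartheta W=\diag(2^{a_i})\,U D O,
\]
where $U$ is upper triangular with unit diagonal and $D$ is diagonal with entries in $[1,2)$. Integer row operations give $U=ZU_0$, with $Z$ as above and $U_0$ upper triangular with unit diagonal and entries in $[0,1]$. Thus $V=\diag(2^{a_i})Z$ equals $\vartheta WG$, where $G=(U_0DO)^{-1}$ and $G^{-1}$ are bounded in terms of $k$ alone. Choose $o\in V\zz^k$ so that $x=\sigma(u_0)$ with $u_0\in[0,1]^k$. Then
\[
\sigma(u)=x+\vartheta WG(u-u_0).
\]

By Lemma~\ref{lem:rigid}, the polynomial $S(x+Wu,x+Wu')$ has norm at most $C\tau$. It also vanishes at the origin. Hence $S\le C\vartheta\tau$ on pairs of points of $\sigma([0,1]^k)$. For small $\vartheta$ this gives the first condition in~\eqref{eq:adapted}.

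Next, take a constant $t\ge1$ so large that $\vartheta G(tu-u_0)\notin\BB$ whenever $\|u\|_\infty=1$. For such $u$, by~\eqref{eq:tri},
\[
\tau<S(x,\sigma(tu))\le C\vartheta\tau+C\,S(o,o+tVu).
\]
With $\vartheta$ chosen so that $C\vartheta\le\frac12$, the second condition follows from~\eqref{eq:growth}.
\end{proof}

There are very many adapted charts, but nearby ones have few relative positions.

\begin{lemma}\label{lem:count}
For each $H\ge2$ there is a set $\mathcal T_H$ of at most $H^C$ affine maps, whose entries are binary fractions of $\mathcal O(\log H)$ digits, with the following property. If $\sigma$ is $\tau$-adapted, $\sigma'$ is $\tau'$-adapted, and
\[
\max\{\tau,\tau',S(\sigma(0),\sigma'(0))\}\le H\min\{\tau,\tau'\},
\]
then $\sigma^{-1}\circ\sigma'\in\mathcal T_H$.
\end{lemma}

\begin{proof}
By~\eqref{eq:growth} and~\eqref{eq:adapted}, $S(o,\sigma(u))\ge c_0\tau\|u\|_\infty$ when $\|u\|_\infty\ge1$. By~\eqref{eq:tri}, $S(o,\cdot)\le CH\tau$ at the points $o'$ and $o'+v_i'$. So all entries of $\sigma^{-1}\circ\sigma'$ are bounded by $CH$. By symmetry, so are those of its inverse.

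The linear part $V^{-1}V'=Z^{-1}\diag(2^{a_i'-a_i})Z'$ is triangular with diagonal entries $2^{a_i'-a_i}$. These are therefore at least $1/(CH)$. Hence all its entries are multiples of $2^{-s}$, for a fixed $s=\mathcal O(\log H)$. The same holds for the translation part $V^{-1}(o'-o)\in V^{-1}V'\zz^k+\zz^k$. Each entry thus takes at most $CH^2$ values.
\end{proof}

\begin{lemma}\label{lem:local}
For every sufficiently large constant $C_0$ there is a constant $C_1\ge1$ with the following property. Let $\sigma$ be $\tau$-adapted, $x'\in\rr^k$, $M=S(\sigma(0),x')$ and $\pi(u)=K(\sigma(u),x')$.
\begin{itemize}
\item[(i)] If $M\le C_0\tau$, then $C_1\tau+\pi$ and $C_1\tau-\pi$ are dominant.
\item[(ii)] If $M>C_0\tau$, then $\pi-\gamma M/2$ is dominant.
\end{itemize}
\end{lemma}

\begin{proof}
For $t\ge1$, apply Lemma~\ref{lem:rigid} at $o$ with the columns $tv_1,\ldots,tv_k,x'-o$. Using~\eqref{eq:growth} and $0\le K\le S$, we get $|\pi(tu)|\le C(t^{d+1}\tau+M)$ for $u\in\BB$. By equivalence of norms, a bound of the same form holds for $\|\pi(t\,\cdot)\|$. The case $t=1$ gives $\|\pi\|\le C_1\tau$ in (i), as required.

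Scaling the argument by $t$ multiplies each nonconstant coefficient by at least $t$. Therefore $\|\pi-\pi(0)\|\le C(t^d\tau+M/t)$. Choosing first $t$ and then $C_0$ large makes this at most $\gamma M/2$ in (ii). Since $\pi(0)\ge\gamma M$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:factor}}

Let $\ell=\log(4\Lambda/\eta)\ge2$. Call a kernel \emph{simple} if its nonnegative rank is $\ell^{\mathcal O(1)}$. By (P1), to prove that a kernel is simple we may first let Alice and Bob exchange $\mathcal O(\log\ell)$ bits, and then argue on one rectangle.

The plan is as follows. At each scale, Alice would like to tell Bob her chart, but that takes too many bits. She sends a hash instead. Bob decodes it correctly if their points are close at that scale, and may be misled otherwise. We attach to his guess a penalty proportional to the number of wrong bits. This penalty pays for the errors that the guess causes at the next scale.

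\paragraph{Step 1: Rounding.}
Let $\mu$ be a power of two of order $c\eta$. The Hessian of $(1+\|x\|^2)^d$ is at least $2(1+\|x\|^2)^{d-1}I$. Round the coefficients of $\varphi$ to $\mathcal O(\ell)$ binary digits, so finely that the Jacobian of the rounding error has norm at most $\mu(1+\|x\|^2)^{d-1}$ everywhere. Then add $\mu\nabla(1+\|x\|^2)^d$.

The total perturbation is $\mu$-strongly monotone on $\rr^k$, and for small $c$ its kernel $S_1$ has $\|S_1\|\le\eta/2$. By (P2), $\eta/2-S_1$ is simple. Replace $(S,K,d)$ by $(S+S_1,K+S_1,2d-1)$, which preserves $\gamma S\le K\le S$. It now suffices to show that $K+\eta/2$ is simple, where $\varphi$ is $\mu$-strongly monotone and has coefficients of $\mathcal O(\ell)$ digits.

\paragraph{Step 2: Scales and codes.}
Fix a large $C_0\ge2/\gamma$ and the corresponding $C_1$ from Lemma~\ref{lem:local}. Let $\tau_0\ge1$ be the least power of two that bounds $S$ on $\BB\times\BB$. For a power of two $\rho\ge2$ chosen below, set $\tau_j=\tau_0\rho^{-j}$. Let $J=\mathcal O(\ell)$ be the first index with $C_1\tau_J\le\eta/2$.

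For each $j\le J$, Alice fixes a $\tau_j$-adapted chart $\sigma_j$ and $u_j\in[0,1]^k$ with $x=\sigma_j(u_j)$, using Lemma~\ref{lem:exist}. Strong monotonicity gives $\mu\|v_i\|^2\le\tau_0$, so the entries of $\sigma_j$ are bounded by $2^{\mathcal O(\ell)}$. On $\sigma_j(\BB)$, the map $\varphi$ is then Lipschitz with constant $2^{\mathcal O(\ell)}$. The second condition in~\eqref{eq:adapted} yields $\|V^{-1}\|\le\rho\,2^{\mathcal O(\ell)}$, and this also bounds $V_{ii}^{-1}$.

Thus all of Alice's charts can be written exactly in a common fixed-point format of total length $L=\mathcal O(\ell+\log\rho)$. We identify a chart in this format with its string of $L$ bits, read as an integer when needed. Since $L$ grows only logarithmically in $\rho$, we can choose $\rho=\mathcal O(\ell)$ with
\begin{equation}\label{eq:rho}
\rho\ge C_1(1+2L).
\end{equation}

Call an affine map \emph{$j$-valid} if it fits the format and is a $\tau_j$-adapted chart. For maps with entries of $\mathcal O(\ell)$ digits, this property is decided by a circuit of depth $\mathcal O(\log\ell)$. Indeed, the format and chart conditions are direct tests on the digits. By the Tarski--Seidenberg theorem, \eqref{eq:adapted} is a fixed Boolean combination of polynomial inequalities, with integer coefficients, in $o$, $V$, $\tau$ and the coefficients of $\varphi$. These are evaluated using (P4). The residue of a string modulo an integer $p\le\ell^{\mathcal O(1)}$ also has depth $\mathcal O(\log\ell)$: add the numbers $2^i\bmod p$ over the nonzero bits, and reduce the short sum.

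\paragraph{Step 3: Bob's guesses.}
Let $H=\max\{C_0,2\rho/\gamma\}$. Bob forms the list
\[
\LL_j=\{\sigma\ j\text{-valid}: S(\sigma(0),x')\le H\tau_j\},
\]
and calls $\sigma\in\LL_j$ \emph{near} if $S(\sigma(0),x')\le C_0\tau_j$. By~\eqref{eq:tri} and Lemma~\ref{lem:count}, $|\LL_j|\le\ell^{\mathcal O(1)}$. The pairwise differences of its elements have at most $L|\LL_j|^2$ prime divisors in total. So Bob can fix a prime $p_j\le\ell^{\mathcal O(1)}$ modulo which the elements of $\LL_j$ are distinct.

In the \emph{$j$-th exchange}, Bob sends $p_j$ and Alice returns $\sigma_j\bmod p_j$. Bob then announces whether some near chart $\sigma_j'\in\LL_j$ has this residue. If so, that chart is unique and the exchange \emph{succeeds}. In this case let $\Delta_j$ be the Hamming distance between $\sigma_j$ and $\sigma_j'$. The exchange takes $\mathcal O(\log\ell)$ bits, and on each of its rectangles $\sigma_j'$ depends on $x'$ alone. Define
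\[
\Phi_j(x,x')=
\begin{cases}
K(\sigma_j'(u_j),x')+2C_1\tau_j\Delta_j&\text{if the $j$-th exchange succeeds},\\
\tau_j&\text{otherwise}.
\end{cases}
\]
By Lemma~\ref{lem:local}(i), (P2), (P3) and~\eqref{eq:rho},
\begin{equation}\label{eq:bounds}
\Phi_j+C_1\tau_j\quad\text{and}\quad\rho\tau_j-\Phi_j\quad\text{are simple}.
\end{equation}

Lemma~\ref{lem:rigid} gives $S(\sigma_j(0),x)\le C\tau_j$. For $j=0$ we also have $S(x,x')\le\tau_0$. Hence, by~\eqref{eq:tri}, $\sigma_0$ is near if $C_0$ is large enough. Thus $\sigma_0'=\sigma_0$ and $\Phi_0=K$, so
\[
K+C_1\tau_J=\sum_{j=0}^{J-1}(\Phi_j-\Phi_{j+1})+(\Phi_J+C_1\tau_J).
\]
Since $C_1\tau_J\le\eta/2$, it remains to show that each difference is simple.

\paragraph{Step 4: One difference.}
Run exchanges $j$ and $j+1$. Alice also sends $\Theta=\sigma_j^{-1}\circ\sigma_{j+1}$. By~\eqref{eq:tri} and Lemma~\ref{lem:count}, $\Theta\in\mathcal T_{C\rho}$, so this takes $\mathcal O(\log\ell)$ bits. Note that $u_j=\Theta(u_{j+1})$.

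Say that a string $\sigma$ \emph{passes} if $\sigma\circ\Theta$ is $(j+1)$-valid and has the residue that Alice sent in exchange $j+1$. For a fixed transcript, this test has depth $\mathcal O(\log\ell)$, and $\sigma_j$ passes it. If exchange $j$ succeeded, put
\[
\tilde\sigma=\sigma_j'\circ\Theta,\qquad M=S(\tilde\sigma(0),x'),\qquad\text{so that}\qquad\sigma_j'(u_j)=\tilde\sigma(u_{j+1}).
\]
Bob announces which of the following five cases holds. By~\eqref{eq:bounds}, $\tau_j-\Phi_{j+1}$ is simple. In the first three cases it therefore suffices to show that $\Phi_j-\tau_j$ is simple.

\begin{itemize}
\item[(a)] \emph{Exchange $j$ fails.} Then $\Phi_j-\tau_j=0$.

\item[(b)] \emph{It succeeds, but $\sigma_j'$ does not pass.} The test separates Alice's strings from Bob's, so $\Delta_j-1$ is simple by (P3). Then so is
\[
\Phi_j-\tau_j=\bigl[K(\sigma_j'(u_j),x')+C_1\tau_j\bigr]+2C_1\tau_j(\Delta_j-1)+(C_1-1)\tau_j,
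\]
by Lemma~\ref{lem:local}(i).

\item[(c)] \emph{$\sigma_j'$ passes and $\tilde\sigma\notin\LL_{j+1}$.} Then $M>H\tau_{j+1}$. Lemma~\ref{lem:local}(ii), applied to $\tilde\sigma$, shows that $\Phi_j-\gamma M/2$ is simple. Moreover, $\gamma M/2-\tau_j$ is a nonnegative function of $x'$ alone.

\item[(d)] \emph{$\sigma_j'$ passes and $\tilde\sigma\in\LL_{j+1}$ is not near.} No other element of $\LL_{j+1}$ has the same residue, so exchange $j+1$ fails and $\Phi_{j+1}=\tau_{j+1}$. As in (c), $\Phi_j-\gamma M/2$ is simple. Also $\gamma M/2-\tau_{j+1}$ is a nonnegative function of $x'$, because $C_0\ge2/\gamma$.

\item[(e)] \emph{$\sigma_j'$ passes and $\tilde\sigma\in\LL_{j+1}$ is near.} Then $\sigma_{j+1}'=\tilde\sigma$, and the two terms involving $K$ cancel exactly. Let $\chi_i$ indicate that $\sigma_{j+1}$ and $\sigma_{j+1}'$ differ in bit $i$. We have
\[
\Phi_j-\Phi_{j+1}=2C_1\tau_{j+1}\Bigl[(\rho-L)\Delta_j+\sum_{i=1}^L(\Delta_j-\chi_i)\Bigr].
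\]
Treat each $i$ separately, and let the parties exchange bit $i$. If the bits agree, the term is $\Delta_j$. Otherwise, the circuit computing bit $i$ of $\sigma\circ\Theta$ separates $\sigma_j$ from $\sigma_j'$, and $\Delta_j-1$ is simple by (P3).
\end{itemize}
In every case $\Phi_j-\Phi_{j+1}$ is simple, with constants independent of $j$. This proves Theorem~\ref{thm:factor}.\qed

\section{Special Classes of Nonlinear GNEPs}

\subsection{Convex Polynomial Costs and Constraints}

When the map is a gradient, the function itself can be approximated.

\begin{corollary}\label{cor:convex}
Let $h$ be a convex polynomial on $\rr^k$ of degree at most $d+1$, with coefficients bounded by $\Lambda\ge1$, and let $0<\eta\le1$. There is a polyhedron with at most $(\log(4\Lambda/\eta))^C$ inequalities whose projection $\QQ\subseteq\BB\times\rr$ contains the graph of $h$ over $\BB$ and satisfies $t\ge h(x)-\eta$ for all $(x,t)\in\QQ$.
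\end{corollary}

\begin{proof}
Let $S$ be the kernel of $\nabla h$, and let $K(x,x')=h(x)-h(x')-\nabla h(x')^\T(x-x')$. The polynomial
\[
g(s)=\bigl(\nabla h(x'+s(x-x'))-\nabla h(x')\bigr)^\T(x-x')
\]
is nonnegative and nondecreasing on $[0,1]$. We have $K=\int_0^1g$ and $S=g(1)$. By equivalence of norms, $\gamma S\le K\le S$ with $\gamma$ depending only on $d$. Theorem~\ref{thm:factor} gives $K+\eta=\alpha(x)^\T\beta(x')$. Impose $x\in\BB$, $\xi\ge0$ and
\[
t-h(x')-\nabla h(x')^\T(x-x')+\eta=\xi^\T\beta(x')\qquad\forall x'\in\BB .
\]
The point $(x,h(x),\alpha(x))$ is feasible, and the equation for $x'=x$ gives $t\ge h(x)-\eta$.
\end{proof}

In particular, on $\BB$ a shared constraint $h(x)\le0$ can be replaced by the linear constraints $(x,t)\in\QQ$, $t\le0$. This removes no feasible point and permits a violation of at most $\eta$.

\subsection{Semialgebraic Pseudogradients}\label{sec:lower}

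We now show that Theorem~\ref{thm:main} does not extend to Lipschitz semialgebraic maps. Two players choose symmetric $3\times3$ matrices $U$ and $W$. We identify $x=(U,W)$ with a point of $\rr^{12}$ through an orthonormal basis of the symmetric matrices. Write $U=U_+-U_-$ for the decomposition into positive and negative parts, and $|U|=U_++U_-$. The game is
\begin{equation}\label{eq:game}
J_1=\tfrac12\|U\|^2,\qquad J_2=\tfrac12\bigl\|W-2|U|\bigr\|^2,\qquad\phi(U,W)=(U,\ W-2|U|).
\end{equation}
Expanding the squares shows that its kernel is
\begin{equation}\label{eq:Sgame}
S(x,x')=\bigl\|(W-|U|)-(W'-|U'|)\bigr\|^2+4\operatorname{tr}(U_+U_-')+4\operatorname{tr}(U_-U_+').
\end{equation}
So $\phi$ is monotone. It is Lipschitz because $U_+$ is the projection of $U$ onto a convex cone.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for $0<\eps\le\frac14$, the size $m$ of every $\eps$-accurate QP model of~\eqref{eq:game} on $\DD=[-1,1]^{12}$ satisfies
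\[
m+1\ge\eps^{-1/8}\big/\bigl(\log(1/\eps)\bigr)^C .
\]
This holds with any number of auxiliary variables and equalities.
\end{theorem}

The reason is that $S$ contains the squared vertical distance from a point to a line in the plane. Let $\Omega=[0,1]^2$, $\Omega'=[0,1]\times[-2,2]$, and
\[
z(\alpha,\beta)=\alpha_2-\beta_2-\alpha_1\beta_1,\qquad(\alpha,\beta)\in\Omega\times\Omega'.
\]
The vectors $a_\alpha=\frac14(\alpha_1,\alpha_2,1)$ and $b_\beta=\frac14(-\beta_1,1,-\beta_2)$ satisfy $a_\alpha^\T b_\beta=z/16$.

\begin{lemma}\label{lem:lines}
Let $0<\zeta\le1$. If $|K-z^2|\le\zeta$ on $\Omega\times\Omega'$, then $\rk K\ge c\,\zeta^{-1/4}$, where $c$ is an absolute constant.
\end{lemma}

The proof is given in Appendix~\ref{app:lines}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\eps$ is small and $m\le1/\eps$. We extract from the model a factorization of a kernel close to $z^2$. At a feasible point of~\eqref{eq:QP}, the cost equals $q-x^\T y+\lambda^\T(b-Ax)$.

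Let $w=(x,y,\xi)\in\PP$ with $x\in\frac12\DD$, and suppose that $\delta=x^\T y-q(w)\ge0$. Take $\XX=\DD$, put a multiplier $\lambda_1\in[0,\delta/2]$ on the upper bound of the first coordinate, and set $f=-y-\lambda_1e_1$. This gives a feasible point of nonpositive cost. Since $\Gap(x)\ge\frac12\|\phi(x)+f\|_1$, we get $\|\phi(x)-y-\lambda_1e_1\|_1\le2\eps$. The choices $\lambda_1=0$ and $\lambda_1=\delta/2$ yield
\begin{equation}\label{eq:contact}
\|y-\phi(x)\|_1\le2\eps,\qquad x^\T y-q(w)\le8\eps .
\end{equation}
Such a point $w$ exists over every $x\in\frac12\DD$, as one sees by taking $\XX=\{x\}$. Choose such points $w_\alpha$ and $w_\beta$ over
\[
x_\alpha=(a_\alpha a_\alpha^\T,\ a_\alpha a_\alpha^\T),\qquad x_\beta=(-b_\beta b_\beta^\T,\ b_\beta b_\beta^\T),
\]
which lie in $\frac12\DD$. Define
\[
q_\beta(w)=q(w)+x_\beta^\T y_\beta-x^\T y_\beta-x_\beta^\T y.
\]
By~\eqref{eq:Sgame} and~\eqref{eq:contact},
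\begin{equation}\label{eq:value}
q_\beta(w_\alpha)=S(x_\alpha,x_\beta)+\mathcal O(\eps)=z^2/64+\mathcal O(\eps).
\end{equation}

Let $\PP'$ be the part of $\PP$ where $x\in\frac12\DD$ and $\|y\|_\infty\le\max_\DD\|\phi\|_\infty+1$. It has $m+48$ inequalities and contains all $w_\alpha$ and $w_\beta$. By~\eqref{eq:contact}, $q-x^\T y\ge-8\eps$ on $\PP'$. Apply this at $(1-t)w_\beta+tw$, for $w\in\PP'$. Convexity of $q$ and $q(w_\beta)\le x_\beta^\T y_\beta$ give $-8\eps\le t\,q_\beta(w)+Ct^2$. With $t=\sqrt\eps$, we find that $q_\beta\ge-C\sqrt\eps$ on $\PP'$.

Eliminate the equalities, so that $\PP'=\{w:s(w)\ge0\}$ with $s$ affine, and $q$ is $\|Gw\|^2$ plus an affine function. Being bounded below, $q_\beta$ has a minimizer $w_\beta^\star$ on $\PP'$, with multipliers $\lambda_\beta\ge0$. The optimality conditions give
\begin{equation}\label{eq:taylor}
q_\beta(w_\alpha)+C\sqrt\eps=\bigl[q_\beta(w_\beta^\star)+C\sqrt\eps\bigr]+\lambda_\beta^\T s(w_\alpha)+\|Gw_\alpha-Gw_\beta^\star\|^2 .
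\end{equation}
The first two terms together have nonnegative rank at most $m+49$.

By stationarity, $G^\T Gw_\beta^\star$ is an affine function of $(x_\beta,y_\beta,\lambda_\beta)$, and hence so is $Gw_\beta^\star$. These points therefore lie in an affine subspace of dimension at most $m+72$. Projecting $Gw_\alpha$ onto this subspace writes the last term of~\eqref{eq:taylor} as a nonnegative function of $\alpha$ plus at most $m+72$ squares $(g_i(\alpha)-g_i'(\beta))^2$.

Each square is $\mathcal O(1)$ for all $(\alpha,\beta)$ by~\eqref{eq:value}. So the values of $g_i$ and $g_i'$ lie in a common interval of length $\mathcal O(1)$. By Theorem~\ref{thm:factor} with $k=d=1$, adding $\mathcal O(\eps^2)$ to each square makes its nonnegative rank at most $(\log(1/\eps))^C$. After multiplying by $64$, we have a kernel within $\mathcal O(\sqrt\eps)$ of $z^2$, of nonnegative rank at most $(m+1)(\log(1/\eps))^C$. Lemma~\ref{lem:lines} completes the proof.
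\end{proof}

\begin{corollary}\label{cor:psd}
Let $\QQ$ be a projection of a polyhedron with $m$ inequalities. If $\QQ$ is within Hausdorff distance $\eps\in(0,1]$ of the set of $3\times3$ positive semidefinite matrices of unit trace, then $m+1\ge c\,\eps^{-1/4}$.
\end{corollary}

\begin{proof}
We may assume that $\eps$ is small. Choose $U_\alpha\in\QQ$ within $\eps$ of $a_\alpha a_\alpha^\T/\|a_\alpha\|^2$. The inequality $b_\beta^\T Ub_\beta+\eps\ge0$ is valid on $\QQ$. By Farkas' lemma, its left-hand side is a nonnegative combination of $1$ and the $m$ slacks. So the kernel $256\|a_\alpha\|^2(b_\beta^\T U_\alpha b_\beta+\eps)$ has nonnegative rank at most $m+1$. It is within $\mathcal O(\eps)$ of $z^2$, and Lemma~\ref{lem:lines} applies.
\end{proof}

For $2\times2$ matrices the corresponding set is a disk, and $\mathcal O(\log(1/\eps))$ inequalities suffice~\cite{BN01}. Order three is thus the first at which polylogarithmic approximation fails.

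\section{Game-Theoretic MPC}

Let agent $i$ have dynamics $x^i_{t+1}=\mathcal A^ix^i_t+\mathcal B^iu^i_t$, and let $z^i_t=(u^i_t,x^i_{t+1})$ be its variables at stage $t$. The joint stage vector $z_t=(z^1_t,\ldots,z^N_t)\in\rr^k$ is scaled and constrained to lie in $\BB$. Further shared affine constraints are allowed. Over a horizon $T$, agent $i$ minimizes
\[
J_i=J_i^{\rm LQ}(z_0,\ldots,z_{T-1})+\sum_{t=0}^{T-1}g_i(z_t),
\]
where the costs $J_i^{\rm LQ}$ form a monotone linear-quadratic game. Suppose that the stage pseudogradient $(\nabla_{z^i}g_i)_{i}$ is a monotone polynomial map on $\rr^k$, of degree at most $d$ and with coefficients bounded by $\Lambda$.

Standing Assumption~\ref{ass} then holds with $R=T$. By Theorem~\ref{thm:main}, for every feasible initial state, a plan with gap at most $\eps$ is given by one convex QP with at most
\[
T\bigl(\log(4T\Lambda/\eps)\bigr)^C
\]
additional inequalities. The exponent does not depend on $T$. The initial state enters only through $e$, and the set-points of $J_i^{\rm LQ}$ only through $f$. The approximate controller is therefore a single multiparametric QP.

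As an example, take two agents with scalar inputs $u=(u^1,u^2)$ and stage costs $g_1=\frac14\|u\|^4+\frac13u^1(u^2)^3$ and $g_2=\frac14\|u\|^4$. The Jacobian of their pseudogradient is
\[
\|u\|^2I+2uu^\T+(u^2)^2e_1e_2^\T .
\]
Its symmetric part is at least $\frac12\|u\|^2I$. It vanishes at the origin, and its skew part is not constant. So this stage game is covered, although it is neither strongly monotone nor a potential game plus a linear coupling.

\section{Conclusions}

Up to an error $\eps$, the reduction of monotone linear-quadratic games to one convex QP extends to all globally monotone polynomial games on a cube. For fixed dimension and degree, the added size is polylogarithmic in $1/\eps$ and independent of conditioning. For a fixed Lipschitz semialgebraic game, and for the $3\times3$ semidefinite cone behind it, a power of $1/\eps$ is unavoidable.

The upper bound is a representation theorem and does not yet give a practical solver. It remains open how small the exponent $C$ can be, whether the model can be computed in time polynomial in its size, and whether monotonicity on the cube alone is enough.

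\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:lines}}\label{app:lines}

Let $K=\sum_{i=1}^mf_i(\alpha)g_i(\beta)$ with $f_i,g_i\ge0$. By rounding $\alpha$ and $\beta$ to fine finite grids, we may assume that the factors are measurable and that $|K-z^2|\le\delta^2$, where $\delta^2=2\zeta$. Since $m\ge1$, we may also assume $\delta\le\frac1{10}$.

Let $h_0$ and $h_1$ be the uniform densities on $[0,\delta]$ and $[9\delta,10\delta]$, and let $h=h_1-h_0$. Integrating first over $\beta_2$ shows that both $h_0(z)\,d\alpha\,d\beta$ and $h_1(z)\,d\alpha\,d\beta$ are probability measures on $\Omega\times\Omega'$.

We first show that a bounded product can hardly distinguish these measures. Let $F$ and $G$ be measurable complex functions bounded by one, supported on $\Omega$ and $\Omega'$ respectively. Hats denote Fourier transforms in the last variable. Then
\begin{align*}
I(F,G)&:=\int F(\alpha)G(\beta)h(z)\,d\alpha\,d\beta\\
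&=\int\hat h(\omega)\iint\hat F(\alpha_1,-\omega)\,\hat G(\beta_1,\omega)\,e^{-2\pi\mathrm i\omega\alpha_1\beta_1}\,d\alpha_1\,d\beta_1\,d\omega .
\end{align*}
By Plancherel's theorem, the inner double integral has modulus at most $|\omega|^{-1/2}\|\hat F(\cdot,-\omega)\|_{L^2}\|\hat G(\cdot,\omega)\|_{L^2}$. Since $h_1$ is a translate of $h_0$,
\[
|\hat h(\omega)|\le\min\{2,\ 18\pi\delta|\omega|\}\le6\sqrt{\pi\delta|\omega|}.
\]
The Cauchy--Schwarz inequality in $\omega$ now gives
\begin{equation}\label{eq:disc}
|I(F,G)|\le6\sqrt{\pi\delta}\,\|F\|_{L^2}\|G\|_{L^2}\le12\sqrt{\pi\delta}.
\end{equation}

The products $f_ig_i$ can be far larger than $\delta^2$, so we truncate them by $\psi(s)=s/(1+s)^2$. The function $t\mapsto\psi(e^t)$ is a Schwartz function. Hence there is an integrable $\kappa$ with
\[
\psi(s)=\int\kappa(\omega)\,s^{\mathrm i\omega}\,d\omega,\qquad s\ge0,
\]
where $0^{\mathrm i\omega}=0$. Set $\tau=101\delta^2$ and $\Psi=\sum_i\psi(f_ig_i/\tau)$. Applying~\eqref{eq:disc} to $F=(f_i/\tau)^{\mathrm i\omega}$ and $G=g_i^{\mathrm i\omega}$ yields
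\[
\int\Psi\,h(z)\,d\alpha\,d\beta\le12\,m\,\|\kappa\|_{L^1}\sqrt{\pi\delta}.
\]

On the other hand, where $h_0(z)>0$ we have $\Psi\le K/\tau\le2/101$. Where $h_1(z)>0$ we have $80\delta^2\le K\le\tau$. There every $f_ig_i/\tau$ is at most one, so $\Psi\ge K/(4\tau)\ge20/101$. The integral is therefore at least $18/101$. Hence $m\ge c\,\delta^{-1/2}$, which proves the lemma.\qed

\end{document}
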